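# The Most Powerful Log-Likelihood Test under a Relative Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—A text is drawn from one of two generative models, $G_0$ or $G_1$, and its source is decided by thresholding its logarithmic loss under a detector model $P$ with $D(G_0\|P)\le\epsilon$. Vinestock and Kipnis found the $P$ that maximizes the gap between the expected losses. This $P$ maximizes power if the loss is assumed to belong to a location-scale family whose scales do not depend on $P$. We remove these assumptions and minimize the Type II error itself. On any finite alphabet, we characterize the attainable rejection regions exactly and show that an optimal detector is a clipped version of $G_0$. For $n$ tokens from Markov sources, we determine the logarithm of the optimal error up to $o(\sqrt n)$. Every fixed $\epsilon>0$ yields Stein's exponent, and the constraint appears in an explicit term of order $\sqrt{n\log n}$. One sequential model, built from $G_0$ and $\epsilon$ alone, attains this expansion at every level and against every Markov alternative of every order. In contrast, the error of the gap-maximizing detector is exponentially larger than the optimum, except in a degenerate case.

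## I. Introduction

### A. Problem Setup

Let $G_0$ and $G_1$ be distributions on a finite set $\mathcal X$, with $G_0$ positive. We test
$$H_0: X\sim G_0\quad\text{versus}\quad H_1: X\sim G_1$$
using the logarithmic loss $L(X;P)=\log 1/P(X)$, with natural logarithms. The detector $P$ must lie in
$$\mathcal P_\epsilon=\{P: D(G_0\|P)\le \epsilon\},\qquad \epsilon>0 .$$
At level $\alpha\in(0,1)$, the test rejects when $L$ exceeds $\tau_\alpha=\min\{\tau: G_0(L>\tau)\le\alpha\}$. Its Type II error and the optimal error are
$$\beta(P,\alpha)=G_1(L\le\tau_\alpha),\qquad \beta^*(\alpha,\epsilon)=\min_{P\in\mathcal P_\epsilon}\beta(P,\alpha). \tag{1}$$
When $X$ is a string of $n$ tokens we write $\beta_n$ and $\beta_n^*$. The radius then bounds the relative entropy of the whole string.

### B. Motivation: From Expected Loss to Error Probability

Machine-written text is often detected by its perplexity under an accessible language model [2], [3]. Vinestock and Kipnis [1] posed problem (1) to describe the best such detector among those close to the suspected generator. Their Theorem 2 shows that $\Delta=D(G_1\|P)-D(G_0\|P)$ is maximized over $\mathcal P_\epsilon$ by
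$$P^\Delta=G_0-\gamma(G_1-G_0) \tag{2}$$
for a suitable $\gamma>0$. Their Theorem 1 shows that maximizing $\Delta$ maximizes power, provided that changing $P$ only shifts the distribution of the loss under each hypothesis (Assumptions A1–A3 there).

They support these assumptions empirically for several language models. An optimization over all of $\mathcal P_\epsilon$, however, can also change the shape of the loss distribution. We show that this changes both the optimal detector and the error exponent.

### C. Contributions

We first characterize the solution of (1) for arbitrary $G_0$, $G_1$, $\alpha$ and $\epsilon$. We also treat finite families of alternatives.

Our main result concerns Markov sources. For every fixed $\epsilon>0$,
$$-\log\beta_n^*(\alpha,\epsilon)=n\bar D-\sqrt{(1-\rho_+^2)\,V\,n\log n}-\rho_+z_\alpha\sqrt{nV}+o(\sqrt n). \tag{3}$$
Here $\bar D$ is the relative entropy rate of $G_0$ with respect to $G_1$, and $V$ is the corresponding variance rate. The parameter $\rho$ is the limiting correlation between $-\log G_0$ and $\log(G_1/G_0)$ under $G_0$. We write $\rho_+=\max(\rho,0)$, and $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

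A single detector attains (3) without knowledge of $n$, $\alpha$, $G_1$, or the order of $G_1$. It is thus uniformly most powerful in $\mathcal P_\epsilon$ up to a factor $e^{o(\sqrt n)}$ in the error. The detector (2) misses even the first term of (3) whenever $\rho<1$.

We also let the radius depend on $n$ and identify a transition at $\epsilon_n\asymp\sqrt n$. Finally, under a per-token constraint and an arbitrary stationary ergodic null, we show that stationary detectors approach Stein's exponent.

### D. Unconstrained Optimal Detector

Without the constraint, $P\propto G_0/G_1$ reproduces the Neyman–Pearson test. This was noted by Zhang, Goldstein and Ranganath [4] and in [1]. The former also observe that a very small modeling error can ruin likelihood-based detection. We use the same sensitivity to improve detection.

The Neyman–Pearson error satisfies
$$-\log\beta_n^{\rm NP}=n\bar D-z_\alpha\sqrt{nV}+o(\sqrt n); \tag{4}$$
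see [5] for memoryless sources and [6] for Markov sources. For memoryless sources, Hoeffding's test [7] attains the first term without knowing $G_1$, but its second term is worse [8]. Error exponents of tests with mismatched statistics are studied in [9], [10]. None of [5]–[10] requires the statistic to be the loss of one normalized model near $G_0$. That requirement produces the second term of (3).

### E. Paper Structure

Section II collects the distributional facts that replace A1–A3. Section III states the results, Section IV gives two examples, and Section V concludes. All proofs are in the Appendix.

## II. Asymptotic Distributions

### A. Markov Sources

A *Markov source* is a stationary Markov chain of finite order on a finite token alphabet $\mathcal A$, with all next-token probabilities positive. A softmax language model with a bounded context, run in its stationary regime, is an example.

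In all statements about a pair of Markov sources, we assume that $G_1\ne G_0$ and that $G_0$ is not the uniform memoryless source. Expectations are under $G_0$ unless indicated otherwise. Put
$$\ell_n=-\log G_0(X_{1:n}),\qquad \Lambda_n=\log\frac{G_1(X_{1:n})}{G_0(X_{1:n})}.$$
Let $H$ and $-\bar D$ be the limits of their means divided by $n$. Let $\sigma^2$ and $V$ be the limits of their variances divided by $n$, and let $\rho$ be their limiting correlation. The standardized variables are
$$U_n=\frac{\ell_n-nH}{\sigma\sqrt n},\qquad W_n=\frac{\Lambda_n+n\bar D}{\sqrt{nV}} .$$

### B. Gaussian Limits under Tilting

Fix $k\ge1$ no smaller than the order of $G_0$. Let $\mathcal M_k$ be the space of functions $f:\mathcal A^{k+1}\to\mathbb R$ such that $\sum_aG_0(a|u)f(ua)=0$ for every $u\in\mathcal A^k$. Equip it with the inner product of $L^2(G_0)$. For $f\in\mathcal M_k$,
$$S_n(f)=\sum_{i=k+1}^nf(X_{i-k:i})$$
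is a martingale under $G_0$ with variance $(n-k)\|f\|^2$. The next lemma follows from the standard transfer-matrix method (cf. [6]). We prove the form that we need.

**Lemma 1.**

*(a) For every $g:\mathcal A^{k+1}\to\mathbb R$ there is $f\in\mathcal M_k$ such that, uniformly over strings,*
$$\sum_{i=k+1}^n g(X_{i-k:i})=n\,\mathbb Eg+S_n(f)+O(1).$$

*(b) Uniformly in $n>k$ and in $f\in\mathcal M_k$ near $0$,*
$$\Psi_n(f):=\log\mathbb Ee^{S_n(f)}=n\psi(f)+O(\|f\|),$$
*where $\psi$ is analytic and $\psi(f)=\|f\|^2/2+O(\|f\|^3)$.*

*(c) Let $\|h\|=1$, $Y_n=S_n(h)/\sqrt n$, and $Q_n\propto e^{\theta Y_n}G_0$, where $0\le\theta=\theta_n=o(n^{1/4})$. Then*
$$\log(Q_n/G_0)=\theta Y_n-\theta^2/2+o(\theta).$$
*Under $Q_n$, the variables $S_n(f)/\sqrt n-\theta\langle f,h\rangle$, $f\in\mathcal M_k$, converge jointly to centered Gaussian variables with covariances $\langle f,f'\rangle$. All moments converge as well.*

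Take $k$ no smaller than the orders of both sources. By (a), the limiting means, variances and covariance exist.

Both variances are positive. If $V=0$, then $\Lambda_n=-n\bar D+O(1)$, and $\mathbb Ee^{\Lambda_n}=1$ forces $\bar D=0$, that is, $G_1=G_0$. If $\sigma=0$, summing $e^{-\ell_n}$ over all strings forces $H=\log|\mathcal A|$, so $G_0$ is uniform.

Hence there are unit vectors $f_U,f_W\in\mathcal M_k$ with $\langle f_U,f_W\rangle=\rho$ such that, uniformly over strings,
$$\sqrt n\,U_n=S_n(f_U)+O(1),\qquad \sqrt n\,W_n=S_n(f_W)+O(1). \tag{5}$$
By (c) with $\theta=0$, the pair $(U_n,W_n)$ converges under $G_0$ to a standard Gaussian pair $(U,W)$ with correlation $\rho$.

## III. Optimal Detector

### A. Optimal Detector against a Simple Alternative

In this subsection and the next, $\mathcal X$ is any finite set. Let $\varphi(g,t)=g\log(g/t)-g+t\ge0$. Define the *cost* of a region $R\subset\mathcal X$ by
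$$C(R)=\min_{t>0}C_t(R),\qquad C_t(R)=\sum_{x\in R\,\triangle\,\{G_0<t\}}\varphi(G_0(x),t),$$
where $\triangle$ denotes symmetric difference. The minimum is attained in $I=[\min G_0,\max G_0]$.

**Theorem 1.** *A region $R$ has the form $\{L(\cdot\,;P)>\tau\}$ with $P\in\mathcal P_\epsilon$ if and only if $C(R)<\epsilon$. Consequently,*
$$\beta^*(\alpha,\epsilon)=\min\{G_1(R^c):\ G_0(R)\le\alpha,\ C(R)<\epsilon\}. \tag{6}$$
*If $R$ attains (6), $t$ attains $C(R)$, and $0<\delta\le\epsilon-C(R)$, then an optimal detector is*
$$P(x)\propto\begin{cases}e^{-\delta}\min\{G_0(x),t\},&x\in R,\\ \max\{G_0(x),t\},&x\notin R.\end{cases} \tag{7}$$

Apart from normalization and the tie-breaking factor $e^{-\delta}$, the detector (7) moves only the probabilities that lie on the wrong side of the threshold. It moves them no further than the threshold. This is the pooling operation of order-restricted inference [11]. If $G_0$ is uniform, every region has cost zero, which settles the case excluded in Section II.

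### B. Minimax Optimal Detector

The next result evaluates (6) up to the mass of two symbols and extends it to composite alternatives. It is in the spirit of the generalized Neyman–Pearson lemma [12].

Let $\mathcal G_1$ consist of $K$ distributions, and put $p_{\max}=\max_{G\in\mathcal G_1}\max_xG(x)$. For a prior $\pi$ on $\mathcal G_1$, let $\bar G_\pi$ be the mixture. Set $d_t(x)=\operatorname{sgn}(G_0(x)-t)\,\varphi(G_0(x),t)$ and
$$\Pi=\max_{t\in I}\ \inf_{\pi;\ \lambda,\mu\ge0}\Big\{\lambda\alpha+\mu\big(\epsilon-C_t(\emptyset)\big)+\sum_x\big(\bar G_\pi(x)-\lambda G_0(x)-\mu d_t(x)\big)_+\Big\}.$$

**Theorem 2.** *The maximin power satisfies*
$$\Pi-(K+1)p_{\max}\le\max_{P\in\mathcal P_\epsilon}\min_{G\in\mathcal G_1}G(L>\tau_\alpha)\le\Pi .$$
*The lower bound is achieved by a detector of the form (7). For optimal $(t,\pi,\lambda,\mu)$, its region $R$ is given, up to ties and the deletion of at most $K+1$ symbols, by*
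$$\frac{\bar G_\pi(x)}{G_0(x)}>\lambda+\mu\operatorname{sgn}(y)\,(y-1+e^{-y}),\qquad y=\log\frac{G_0(x)}t. \tag{8}$$

Thus the likelihood ratio is compared with a threshold that increases with the null probability of the observation. For strings from Markov sources, $p_{\max}$ is exponentially small in $n$.

### C. Optimal Error and Sensitivity to the Radius

Suppose that $\rho<1$. For $w>z_\alpha$, define $z(w)$ and $\Gamma(w)$ by
$$\Pr(U\le z(w),\,W\le w)=1-\alpha,\qquad \Gamma(w)=\mathbb E\big[(z(w)-U)_+\mathbf 1\{W>w\}\big].$$
The function $\Gamma$ is a decreasing bijection from $(z_\alpha,\infty)$ onto $(0,\infty)$.

**Theorem 3.** *Let $G_0,G_1$ be Markov sources, let $\epsilon_n>0$, and put $\kappa_n=\epsilon_n/(\sigma\sqrt n)$. Then*
$$-\log\beta_n^*(\alpha,\epsilon_n)=n\bar D-w_n\sqrt{nV}+o(\sqrt n)$$
*in each of the following cases.*

*(a) If $\kappa_n\to\infty$ or $\rho=1$, then $w_n=z_\alpha$.*

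*(b) If $\kappa_n\to\kappa\in(0,\infty)$ and $\rho<1$, then $w_n=\Gamma^{-1}(\kappa)$.*

*(c) If $\kappa_n\to0$ and $\log(1/\kappa_n)=o(\sqrt n)$, then*
$$w_n=\rho_+z_\alpha+\sqrt{2(1-\rho_+^2)\log(1/\kappa_n)} .$$

For fixed $\epsilon$ we have $\sqrt{2\log(1/\kappa_n)}=\sqrt{\log n}+o(1)$, so (c) gives (3). The error is monotone in the radius. Hence, for $\rho<1$, the unconstrained expansion (4) is attainable if and only if $\epsilon_n/\sqrt n\to\infty$.

### D. A Uniformly Optimal Detector

The detectors used to prove Theorem 3 depend on $n$, $\alpha$ and $G_1$. For a fixed radius, all three dependencies can be removed. Let
$$T_{k,n}=\max\{S_n(f):f\in\mathcal M_k,\ \|f\|=1\},\qquad a_n=\log n+(\log\log n)^2 .$$
The quantity $T_{k,n}^2/n$ is a Pearson chi-squared statistic for the transition counts of order $k$. Given integers $N_k>k+2$, define on infinite sequences
$$F=(\sigma+1)\sum_k\ \sup_{n\ge N_k}T_{k,n}\mathbf 1\{T_{k,n}^2>na_n\},\qquad \frac{dP^\circ}{dG_0}=\frac{e^{-F}}{\mathbb Ee^{-F}}. \tag{9}$$
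The sum runs over all $k\ge1$ no smaller than the order of $G_0$. As a law on infinite sequences, $P^\circ$ is a sequential model. A string is scored by its marginal probability.

**Theorem 4.** *Let $G_0$ be a non-uniform Markov source and let $\epsilon>0$. The integers $N_k$ can be chosen, depending only on $G_0$ and $\epsilon$, so that $D(G_0\|P^\circ)\le\epsilon$ on strings of every length and the following holds. For every $\alpha\in(0,1)$ and every Markov source $G_1\neq G_0$ of any order,*
$$-\log\beta_n(P^\circ,\alpha)=n\bar D-\sqrt{(1-\rho_+^2)Vn\log n}-\rho_+z_\alpha\sqrt{nV}+o(\sqrt n).$$
*In particular, $\beta_n(P^\circ,\alpha)=\beta_n^*(\alpha,\epsilon)\,e^{o(\sqrt n)}$.*

Hoeffding's test loses a term of order $\sqrt n$ by not knowing $G_1$ [8]. Within $\mathcal P_\epsilon$ there is no loss at that order. The detectors considered in [1] lose a term of order $n$.

**Corollary 4.1.** *Let $G_0,G_1$ be Markov sources with $\rho<1$. Let $P_n$ be positive distributions on $\mathcal A^n$ of the form (2), with arbitrary $\gamma=\gamma_n\ge0$. There is $c>0$ such that, for all large $n$,*
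$$\beta_n(P_n,\alpha)\ge e^{cn}\beta_n(P^\circ,\alpha).$$
*The same holds for any fixed Markov detector whose loss has limiting correlation less than one with $\Lambda_n$.*

**Remark 1.** Corollary 5.1 of [1] finds $P=G_0$ locally maximin for $\Delta$ when $G_0$ is an isotropic mixture of the alternatives. This does not carry over to the error probability. Suppose that all sources are memoryless, and that the token law of $G_0$ is a mixture of finitely many other positive token laws. Under one of these alternatives the mean of $\ell_n$ is at most $nH$. By the central limit theorem, the worst-case error of $P=G_0$ stays bounded away from zero. By Theorem 4, that of $P^\circ$ decays exponentially.

### E. Stationary Detectors

The model $P^\circ$ need not be stationary. Theorem 1 of [1] is stated for stationary ergodic sources and detectors, with relative entropy measured per token. In that setting we obtain the optimal exponent.

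**Theorem 5.** *Let $G_0$ be any stationary ergodic source on $\mathcal A$, and let $G_1$ be a Markov source with $\bar D>0$. For all $\epsilon,\eta>0$ there is a Markov source $P$ such that the relative entropy rate of $G_0$ with respect to $P$ is at most $\epsilon$, and*
$$\liminf_{n\to\infty}-\tfrac1n\log\beta_n(P,\alpha)\ge\bar D-\eta\qquad\text{for every }\alpha\in(0,1).$$
*No sequence of level-$\alpha$ tests has an exponent above $\bar D$.*

## IV. Examples

### A. Negative Correlation

Take memoryless sources with token laws $G_0=(3/4,1/4)$ and $G_1=(7/8,1/8)$. Then $\rho=-1$, $\bar D\approx0.058$ and $V\approx0.135$. For all fixed $\alpha$ and $\epsilon$,
$$-\log\beta_n^*=n\bar D-\sqrt{Vn\log n}+o(\sqrt n).$$

Here the power of the detector (2) on $\mathcal A^n$ tends to zero. Positivity requires $\gamma<1/((7/6)^n-1)$, so $P^\Delta/G_0\to1$ in probability under $G_1$. Its loss per token under $G_1$ therefore tends to $\frac78\log\frac43+\frac18\log4\approx0.425$. By (12) below, its threshold per token is asymptotically at least $H\approx0.562$.

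### B. Positive Correlation

Take $G_0=(1/2,1/4,1/4)$ and $G_1=(1/4,1/4,1/2)$. Then $\rho=3/\sqrt{11}$, and (3) becomes
$$-\log_2\beta_n^*=\frac n4-\sqrt{\frac{n\log n}8}-\frac34z_\alpha\sqrt n+o(\sqrt n).$$
The unconstrained value is $n/4-(\sqrt{11}/4)z_\alpha\sqrt n+o(\sqrt n)$.

## V. Conclusions

We characterized the most powerful log-loss test in a relative entropy ball without assumptions on the distribution of the loss. For Markov sources, every ball of fixed positive radius contains one sequential model that is optimal, up to $e^{o(\sqrt n)}$, against all Markov alternatives at all levels.

Like (2), our detectors use the probabilities of $G_0$, so they serve as benchmarks for practical detectors. The remainder terms depend on the sources, including their orders and the alphabet size, and we make no claim about their size for short natural-language texts. Whether Theorem 4 extends to sources with infinite memory is left open.

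## References

[1] A. Vinestock and A. Kipnis, "Optimal log-likelihood tests for distinguishing generative models under relative entropy constraints," 2026.

[2] S. Gehrmann, H. Strobelt, and A. M. Rush, "GLTR: Statistical detection and visualization of generated text," arXiv:1906.04043, 2019.

[3] I. Kashtan and A. Kipnis, "An information-theoretic approach for detecting edits in AI-generated text," *Harvard Data Science Review*, Special Issue 5, 2024.

[4] L. H. Zhang, M. Goldstein, and R. Ranganath, "Understanding failures in out-of-distribution detection with deep generative models," in *Proc. ICML*, 2021.

[5] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Information Theory*, 1962.

[6] S. Watanabe and M. Hayashi, "Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing," arXiv:1401.3801, 2014.

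[7] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[8] K. V. Harsha, J. Ravi, and T. Koch, "On the second-order asymptotics of the Hoeffding test and other divergence tests," arXiv:2403.03537, 2024.

[9] P. Boroumand and A. Guillén i Fàbregas, "Mismatched binary hypothesis testing: Error exponent sensitivity," arXiv:2107.06679, 2021.

[10] J. Unnikrishnan, D. Huang, S. Meyn, A. Surana, and V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," arXiv:0909.2234, 2009.

[11] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*. Wiley, 1988.

[12] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[13] D. A. Darling and H. Robbins, "Iterated logarithm inequalities," *Proc. Natl. Acad. Sci.*, vol. 57, 1967.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

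## Appendix

We prove Lemma 1, Theorems 1–4, Corollary 4.1 and Theorem 5, in that order.

### A. Proof of Lemma 1

For $u\in\mathcal A^k$ and $a\in\mathcal A$, let $u'$ be the last $k$ symbols of $ua$. Define the matrix $M_f(u,u')=G_0(a|u)e^{f(ua)}$, with all other entries zero. The matrix $M_0$ is stochastic and primitive. Denote its stationary law by $\nu$.

(a) Let $v$ solve the Poisson equation $v(u)-(M_0v)(u)=\mathbb E[g|u]-\mathbb Eg$. Then
$$f(ua)=g(ua)-\mathbb Eg+v(u')-v(u)$$
belongs to $\mathcal M_k$, and the terms in $v$ telescope.

(b) We have $\mathbb Ee^{S_n(f)}=\nu M_f^{n-k}\mathbf 1$. The Perron eigenvalue $e^{\psi(f)}$ of $M_f$ is simple, so it and its eigenvectors are analytic near $f=0$. Normalize the right eigenvector as $\mathbf 1+O(\|f\|)$, and the left one as a probability vector $\nu_f=\nu+O(\|f\|)$.

Bounding $\mathbf 1$ above and below by multiples of the right eigenvector gives $\Psi_n(f)=(n-k)\psi(f)+O(\|f\|)$. Since $\mathbb E[f|u]=0$,
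$$e^{\psi(f)}=\nu_fM_f\mathbf 1=1+\tfrac12\sum_u\nu_f(u)\mathbb E[f^2|u]+O(\|f\|^3)=1+\tfrac12\|f\|^2+O(\|f\|^3).$$
This proves (b).

(c) By (b),
$$\Psi_n(\theta h/\sqrt n)=\theta^2/2+O\big((\theta^3+\theta)/\sqrt n\big)=\theta^2/2+o(\theta),$$
which is the first claim. The gradient of $\psi(f)-\|f\|^2/2$ is $O(\|f\|^2)$. Therefore, for fixed $f$,
$$\log\mathbb E_{Q_n}e^{S_n(f)/\sqrt n}=\Psi_n\Big(\frac{\theta h+f}{\sqrt n}\Big)-\Psi_n\Big(\frac{\theta h}{\sqrt n}\Big)=\theta\langle f,h\rangle+\frac{\|f\|^2}2+O\Big(\frac{1+\theta^2}{\sqrt n}\Big).$$
The error tends to zero. Since $f$ ranges over a linear space, the joint moment generating function converges everywhere. This implies convergence in law and convergence of moments. □

### B. Proof of Theorem 1

The function $t\mapsto\varphi(g,t)$ has derivative $1-g/t$. It decreases strictly to zero on $(0,g]$ and increases strictly afterwards. Hence $C_t(R)$ is continuously differentiable in $t$, nonincreasing to the left of $I$, and nondecreasing to the right of $I$. Its minimum is thus attained in $I$.

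*Necessity.* Let $R=\{P<t\}$ with $P\in\mathcal P_\epsilon$ and $t=e^{-\tau}$. Since $G_0$ and $P$ both sum to one,
$$D(G_0\|P)=\sum_x\varphi(G_0(x),P(x)).$$
On $R\triangle\{G_0<t\}$, the number $t$ lies between $G_0(x)$ and $P(x)$. Termwise comparison gives
$$C_t(R)\le D(G_0\|P). \tag{10}$$
Suppose that equality holds. Then $R$ contains no $x$ with $G_0(x)\ge t$, because the comparison is strict at such a point. Also, $P=G_0$ outside the symmetric difference. At all remaining points, $P\ge t>G_0$. So $P\ge G_0$ everywhere, which forces $P=G_0$ and $C_t(R)=0$. Whether or not equality holds, $C(R)<\epsilon$.

*Sufficiency.* Let $Q=\min\{G_0,t\}$ on $R$ and $Q=\max\{G_0,t\}$ elsewhere. Let $Z\le\sum_xQ(x)$ be the normalizing constant in (7). Using $\log Z\le Z-1$,
$$D(G_0\|P)\le\sum_xG_0(x)\log\frac{G_0(x)}{Q(x)}+\delta+\sum_xQ(x)-1=C_t(R)+\delta\le\epsilon .$$
Moreover, $R=\{P<t/Z\}$.

If also $G_0(R)\le\alpha$, the level-$\alpha$ test based on this $P$ rejects on a superset of $R$. Together with necessity, this proves (6) and the optimality of (7). □

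### C. Proof of Theorem 2

Call a symbol *heaviest* in a set if it maximizes $G_0$ there.

**Lemma 2.** *If $C(R)\le\epsilon$ and $x$ is heaviest in $R$, then $C(R\setminus\{x\})<\epsilon$.*

*Proof.* If $C(R)=0$, then $R\setminus\{x\}$ has cost zero at $t=G_0(x)$. Otherwise, let $t$ attain $C(R)$. The derivative
$$\sum_{x'\in R\triangle\{G_0<t\}}\big(1-G_0(x')/t\big)$$
vanishes, and not all its terms are zero. Hence some element of $R$ has $G_0>t$, and so $G_0(x)>t$. Deleting $x$ strictly decreases $C_t$. □

Note that $C_t(R)=C_t(\emptyset)+\sum_{x\in R}d_t(x)$. For $t\in I$, consider the linear program of maximizing $v$ over $u\in[0,1]^{\mathcal X}$ and $v\in\mathbb R$, subject to
$$v\le\sum_xu(x)G(x)\ \ (G\in\mathcal G_1),\qquad\sum_xu(x)G_0(x)\le\alpha,\qquad C_t(\emptyset)+\sum_xu(x)d_t(x)\le\epsilon .$$
By linear programming duality, its value is the infimum in the definition of $\Pi$. The value is $-\infty$ if the program is infeasible. The feasible pairs $(t,u)$ form a compact set containing $(\min G_0,0)$, so the maximum over $t$ is attained.

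By Theorem 1, the indicator of the rejection region of any $P\in\mathcal P_\epsilon$ is feasible for some $t\in I$. This proves the upper bound.

For the lower bound, take an optimal $t$ and an optimal vertex $(u,v)$. There are $|\mathcal X|+1$ variables and $K+2$ constraints besides $0\le u\le1$. Hence $J=\{x:0<u(x)<1\}$ has at most $K+1$ elements.

Round $u$ up at the $j$ elements of $J$ with $G_0\le t$, and down at the others. Call the resulting set $R_0$. By complementary slackness, $R_0$ satisfies (8) up to ties. By the sign of $d_t$, we have $C_t(R_0)\le\epsilon$, with strict inequality if any element was rounded down.

Obtain $R$ by deleting the $j$ heaviest elements of $R_0$. If $J$ is empty, delete instead one heaviest element, unless $R_0$ is empty. The deleted null mass is at least the total null mass of the elements rounded up, so
$$G_0(R)\le G_0(u=1)\le\alpha.$$
If anything was deleted, Lemma 2 gives $C(R)<\epsilon$. Otherwise either $R$ is empty or some element was rounded down, and again $C(R)<\epsilon$.

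At most $K+1$ symbols were rounded down or deleted. Thus $G(R)\ge\Pi-(K+1)p_{\max}$ for every $G\in\mathcal G_1$. Theorem 1 supplies the detector. □

### D. Proof of Theorem 3

**Properties of $\Gamma$.** Let $\rho<1$ and $w>z_\alpha$. The probability $\Pr(U\le z,W\le w)$ is jointly continuous and is strictly increasing in $z$ wherever it is positive. Its limit as $z\to\infty$ exceeds $1-\alpha$. So $z(w)$ is well defined, continuous and nonincreasing.

Since $\Pr(U>z,W\le z_\alpha)>0$ for every $z$, we have $z(w)\to\infty$ as $w\downarrow z_\alpha$. It follows that $\Gamma$ is continuous, with limits $\infty$ and $0$ at the ends of its domain. For $w<w'$,
$$\Gamma(w)-\Gamma(w')\ge\mathbb E\big[(z(w')-U)_+\mathbf 1\{w<W\le w'\}\big]>0 .$$
For $|\rho|<1$, positivity holds because the density is positive. For $\rho=-1$, it holds because $U=-W$ and $z(w')>-w'$.

**Change of measure.** For every set $A\subset\mathcal A^n$ and every $w$,
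$$e^{-n\bar D+w\sqrt{nV}}\,G_0(A\cap\{W_n\ge w\})\le G_1(A)\le\exp\Big(-n\bar D+\sqrt{nV}\max_AW_n\Big). \tag{11}$$

**Constraints on all detectors.** Consider any sequence of detectors. Let $A_n$ be the acceptance region, and write the threshold as $\tau_\alpha=nH+\sigma\sqrt n\,\zeta_n$. The detector gives each element of $A_n$ probability at least $e^{-\tau_\alpha}$, so $|A_n|\le e^{\tau_\alpha}$. Hence, for every $\delta>0$,
$$G_0(A_n\cap\{U_n>\zeta_n+\delta\})\le e^{-\delta\sigma\sqrt n},\qquad\text{and so}\qquad\liminf_n\zeta_n\ge z_\alpha. \tag{12}$$
The second statement uses $G_0(A_n)\ge1-\alpha$.

For $y=\log(g/t)\ge0$ we have $g(y-1)_+\le\varphi(g,t)\le gy$. For detectors in $\mathcal P_{\epsilon_n}$, the first of these inequalities and (10) give
$$\mathbb E\Big[\Big(\zeta_n-U_n-\frac1{\sigma\sqrt n}\Big)_+\mathbf 1_{A_n^c}\Big]\le\kappa_n. \tag{13}$$

**A sufficient condition.** Apply the second inequality with $t=\exp(-nH-\sigma\sqrt n\,z)$. By Theorem 1, $\beta_n^*\le G_1(R^c)$ whenever
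$$R\supset\{U_n>z\},\qquad G_0(R)\le\alpha,\qquad\mathbb E[(z-U_n)_+\mathbf 1_R]<\kappa_n. \tag{14}$$

**Achievability in (a) and (b).** If $\rho=1$, then $W_n=U_n+o(1)$ uniformly. For any $z>z_\alpha$, the region $R=\{U_n>z\}$ satisfies (14) for large $n$. Apply (11) and let $z\downarrow z_\alpha$.

If $\rho<1$, let $\kappa\in(0,\infty]$ be the limit of $\kappa_n$. Take any $w>z_\alpha$ with $\Gamma(w)<\kappa$. Choose $z>z(w)$ such that $\mathbb E[(z-U)_+\mathbf 1\{W>w\}]<\kappa$. By Lemma 1(c), the region
$$R=\{U_n>z\}\cup\{W_n>w\}$$
satisfies (14) for large $n$. By (11), $\log\beta_n^*\le-n\bar D+w\sqrt{nV}$. Now let $w$ decrease to the claimed value.

**Converse in (a).** For $w<z_\alpha$, we have $\liminf G_0(A_n\cap\{W_n\ge w\})\ge\Pr(W\ge w)-\alpha>0$. Apply (11) and let $w\uparrow z_\alpha$.

**Converse in (b).** Let $z_\alpha<w<\Gamma^{-1}(\kappa)$. By (11), it suffices to show that $G_0(A_n\cap\{W_n>w\})$ stays bounded away from zero.

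Suppose that it tends to zero along a subsequence. By (12), for each $\delta>0$,
$$1-\alpha\le G_0(U_n\le\zeta_n+\delta,\ W_n\le w)+o(1).$$
Thus $\liminf\zeta_n\ge z(w)$ along that subsequence. For any $z<z(w)$ and large $n$, (13) gives
$$\kappa_n\ge\mathbb E\big[(z-U_n)_+\mathbf 1\{W_n>w\}\big]-\mathbb E\big[(z-U_n)_+\mathbf 1_{A_n\cap\{W_n>w\}}\big].$$
The last term tends to zero by the Cauchy–Schwarz inequality. Letting $n\to\infty$ and then $z\uparrow z(w)$ yields $\kappa\ge\Gamma(w)$, a contradiction.

**Notation for (c).** By (a), we may assume $\rho<1$. Put
$$r=\rho_+,\qquad s=\sqrt{1-r^2},\qquad h=(f_W-rf_U)/s,\qquad b=\sqrt{2\log(1/\kappa_n)} .$$
Then $\|h\|=1$, $b\to\infty$ and $b=o(n^{1/4})$. Also, $\langle f_U,h\rangle=0$ if $\rho\ge0$, and $\langle f_U,h\rangle=\rho$ if $\rho<0$. With $Y_n=S_n(h)/\sqrt n$, (5) gives, uniformly over strings,
$$W_n=rU_n+sY_n+o(1). \tag{15}$$
Fix $\delta>0$.

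**Achievability in (c).** Take $z=z_\alpha+\delta$, $\theta=b+\delta$ and
$$R=\{U_n>z\}\cup\{Y_n>\theta\}.$$
Then $G_0(R)\to\Pr(U>z)<\alpha$. With $Q_n$ as in Lemma 1(c), we have $\mathbb E_{Q_n}|U_n|=O(b)$. Therefore
$$\mathbb E[(z-U_n)_+\mathbf 1_R]\le e^{-\theta^2/2+o(\theta)}\,\mathbb E_{Q_n}(z-U_n)_+\le\kappa_ne^{-\delta b+o(b)} .$$
So (14) holds for large $n$. On $R^c$, (15) gives $W_n\le rz_\alpha+sb+2\delta+o(1)$. By (11),
$$\log\beta_n^*\le-n\bar D+\big(rz_\alpha+sb+2\delta+o(1)\big)\sqrt{nV}.$$

**Converse in (c).** Now take $\theta=b-2\delta$ and
$$B_n=\{|Y_n-\theta|\le\delta,\ \ U_n\le z_\alpha-\delta,\ \ rU_n\ge r(z_\alpha-2\delta)\}.$$
If $\rho\ge0$, then under $Q_n$ the pair $(Y_n-\theta,U_n)$ tends to independent standard normal variables. If $\rho<0$, then $r=0$, the variable $Y_n-\theta$ is asymptotically standard normal, and $U_n\to-\infty$ in $Q_n$-probability. In both cases $Q_n(B_n)$ has a positive limit. Hence
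$$G_0(B_n)\ge Q_n(B_n)\,e^{-\theta^2/2-\delta\theta+o(\theta)}=\kappa_ne^{\delta b+o(b)} .$$

By (12), for large $n$ we have $\zeta_n-U_n-1/(\sigma\sqrt n)\ge\delta/2$ on $B_n$. So (13) gives $G_0(B_n\setminus A_n)\le2\kappa_n/\delta$. It follows that, for large $n$,
$$G_0(B_n\cap A_n)\ge\kappa_n=e^{-o(\sqrt n)} .$$
On $B_n$, (15) gives $W_n\ge rz_\alpha+sb-5\delta-o(1)$. By (11),
$$\log G_1(A_n)\ge-n\bar D+\big(rz_\alpha+sb-5\delta-o(1)\big)\sqrt{nV}.$$
This applies to a sequence of optimal detectors. Since $\delta$ is arbitrary, (c) follows. □

### E. Proof of Theorem 4

**Step 1: the penalty is integrable.** We use the blocking argument behind iterated logarithm inequalities [13]. Fix $k$, and write $T_n=T_{k,n}$ and $d=\dim\mathcal M_k$. Constants in this step may depend on $k$ and $G_0$.

Let $\|f\|=1$ and $0<x\le\sqrt N\log N$. For large $N$, Doob's inequality for the submartingale $e^{xS_n(f)/N}$ and Lemma 1(b) give
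$$G_0\Big(\max_{n\le N}S_n(f)\ge x\Big)\le e^{-x^2/N+\Psi_N(xf/N)}=O\big(e^{-x^2/(2N)}\big), \tag{16}$$
uniformly in $f$ and $x$.

For $0<\eta<1$, the unit sphere of $\mathcal M_k$ has an $\eta$-net with at most $(3/\eta)^d$ points. Since $S_n$ is a linear functional with norm $T_n$, its maximum over this net is at least $(1-\eta)T_n$.

Let $E_j$ be the event that $T_n^2>na_n$ for some $n\in[2^j,2^{j+1})$. Divide this interval into $j$ equal parts. If $N$ is the largest integer of a part, every $n$ in that part satisfies $n\ge N/(1+1/j)$. Apply (16) on each part, to each point of a $(1/j)$-net, with
$$x^2=\frac{(1-1/j)^2}{1+1/j}\,Na_{2^j}=N\big(a_{2^j}-O(1)\big).$$
A union bound gives
$$G_0(E_j)=O\Big(j^{d+1}\,2^{-j/2}\,e^{-(\log(j\log2))^2/2}\Big).$$

Next apply (16) to a $(1/2)$-net, with $N=2^{j+1}$ and $x=\sqrt N\log N$. The probability that $\max_{n\le N}T_n>2\sqrt N\log N$ is $O(e^{-(\log N)^2/2})$. Also, $T_n=O(n)$ on every string. Combining these three bounds,
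$$\mathbb E\max_{2^j\le n<2^{j+1}}T_n\mathbf 1\{T_n^2>na_n\}=O\Big(j^{d+2}e^{-(\log(j\log2))^2/2}+2^je^{-(j\log2)^2/2}\Big).$$
The right side is summable in $j$. We can therefore choose $N_k$ so large that the $k$th term of $F$, including the factor $\sigma+1$, has expectation at most $2^{-k}\epsilon$. Then $\mathbb EF\le\epsilon$.

**Step 2: feasibility.** By Jensen's inequality, $Z=\mathbb Ee^{-F}$ lies in $[e^{-\epsilon},1]$. On infinite sequences,
$$D(G_0\|P^\circ)=\mathbb EF+\log Z\le\epsilon.$$
By data processing, the same bound holds at every length.

**Step 3: the threshold.** By (9),
$$L(X_{1:n};P^\circ)=\ell_n+J_n+\log Z,\qquad J_n=-\log\mathbb E[e^{-F}\mid X_{1:n}]\ge0 .$$
Jensen's inequality gives $\mathbb EJ_n\le\epsilon$. Hence $J_n/\sqrt n\to0$ in probability, and
$$\tau_\alpha=nH+\sigma\sqrt n\,(z_\alpha+o(1)).$$
Since $L\ge\ell_n-\epsilon$, every accepted string satisfies $U_n\le z_\alpha+o(1)$, uniformly.

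**Step 4: the error.** Given $G_1$, fix $k$ no smaller than the orders of both sources. Consider a string of length $n\ge N_k$ with $T_{k,n}^2>na_n$. Every continuation of it has $F\ge(\sigma+1)T_{k,n}$, so $J_n\ge(\sigma+1)T_{k,n}$. By (5), $\ell_n\ge nH-\sigma T_{k,n}-O(1)$. Therefore
$$L\ge nH+T_{k,n}-O(1)\ge nH+\sqrt{n\log n}-O(1),$$
which exceeds $\tau_\alpha$ for large $n$.

Thus, for large $n$, every accepted string has $T_{k,n}\le\sqrt{na_n}$. The vector $f_W-\rho_+f_U\in\mathcal M_k$ has norm $\sqrt{1-\rho_+^2}$. So, uniformly over accepted strings,
$$W_n=\rho_+U_n+\frac{S_n(f_W-\rho_+f_U)}{\sqrt n}+o(1)\le\rho_+z_\alpha+\sqrt{(1-\rho_+^2)a_n}+o(1).$$
Since $\sqrt{a_n}=\sqrt{\log n}+o(1)$, (11) gives the required upper bound on $\beta_n(P^\circ,\alpha)$. Theorem 3(c) gives the matching lower bound. □

### F. Proof of Corollary 4.1

Let $h=f_W-f_U$, so that $\langle f_W,h\rangle=1-\rho=-\langle f_U,h\rangle$. For a small fixed $\theta>0$, let $Q_n\propto e^{\theta S_n(h)}G_0$. By Lemma 1(b), for $\lambda$ near zero,
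$$\tfrac1n\log\mathbb E_{Q_n}e^{\lambda S_n(f)}\to\psi(\theta h+\lambda f)-\psi(\theta h).$$
By Chernoff's bound, $S_n(f)/n$ converges in $Q_n$-probability to the derivative at $\lambda=0$. This derivative equals $\theta\langle f,h\rangle+O(\theta^2)$.

Apply this to $f_U$, $f_W$ and $h$. There are $c_1,c_2>0$, independent of small $\theta$, such that with $Q_n$-probability tending to one,
$$\ell_n\le n(H-c_1\theta),\qquad n(-\bar D+c_1\theta)\le\Lambda_n\le0,\qquad Q_n/G_0\le e^{c_2\theta^2n}.$$
On this event $G_1\le G_0$, so $P_n\ge G_0$ and $L\le\ell_n$. By (12), the event is contained in the acceptance region for large $n$. Hence
$$\beta_n(P_n,\alpha)\ge\tfrac12\exp\{n(-\bar D+c_1\theta-c_2\theta^2)\}.$$
Choose $\theta<c_1/c_2$ and compare with Theorem 4.

For a fixed Markov detector, take $k$ no smaller than its order as well. Lemma 1(a) gives $L=nH_P+\sigma_PS_n(f_P)+O(1)$. By hypothesis, we may take $\sigma_P>0$, $\|f_P\|=1$ and $\langle f_P,f_W\rangle<1$. By Lemma 1(c), the threshold is $nH_P+O(\sqrt n)$. Repeat the argument with $(L,H_P,f_P)$ in place of $(\ell_n,H,f_U)$. □

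### G. Proof of Theorem 5

The Shannon–McMillan–Breiman theorem [14] states that $\ell_n/n\to H$ almost surely under a stationary ergodic $G_0$. Together with the ergodic theorem applied to $\log G_1$, it gives $\Lambda_n/n\to-\bar D$.

**Converse.** For any $\delta>0$, the acceptance region of a level-$\alpha$ test meets $\{\Lambda_n\ge-n(\bar D+\delta)\}$ in a set of null probability at least $1-\alpha-o(1)$. Its $G_1$-probability is therefore at least $(1-\alpha-o(1))e^{-n(\bar D+\delta)}$. This is the usual converse in Stein's lemma.

**Construction.** Let $q=|\mathcal A|$ and $0<\delta<\bar D$. For large $m$, the set
$$B=\{x\in\mathcal A^m:\ G_0(x)\ge e^{-m(H+\delta)},\ \ G_1(x)\le e^{-m(\bar D-\delta)}G_0(x)\}$$
satisfies
$$G_0(B^c)\le\delta,\qquad |B|\le e^{m(H+\delta)},\qquad G_1(B)\le e^{-m(\bar D-\delta)}.$$
Let $\xi_n$ count the windows of length $m$ in $X_{1:n}$ that are not in $B$.

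Consider the primitive matrix on $\mathcal A^{m-1}$ with entries $M(u,u')=q^{-\mathbf 1\{ua\notin B\}}$, where $u'$ is the suffix of $ua$, and with all other entries zero. Let $e^c$ be its Perron eigenvalue and $v$ a positive right eigenvector. Let $P$ be the Markov source with
$$P(a|u)=\frac{M(u,u')v(u')}{e^cv(u)}.$$
By telescoping, uniformly over strings,
$$L(X_{1:n};P)=nc+\xi_n\log q+O(1). \tag{17}$$

Group the windows by starting position modulo $m$, so that $\xi_n=\sum_{j=1}^m\xi_{n,j}$. Each group consists of between $n/m-2$ and $n/m$ disjoint windows. By convexity, for $\lambda>0$,
$$e^{-\lambda\xi_n}\le\frac1m\sum_{j=1}^me^{-\lambda m\xi_{n,j}}. \tag{18}$$

**The constraint.** Sum (18) over all strings, with $\lambda=\log q$. This gives
$$\sum_{x\in\mathcal A^n}q^{-\xi_n}\le q^{2m}(|B|+1)^{n/m}.$$
Since $P$ sums to one, (17) then implies $c\le H+\delta+(\log2)/m$. The relative entropy rate is therefore
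$$c+G_0(B^c)\log q-H\le\delta(1+\log q)+(\log2)/m. \tag{19}$$

**The error.** Under $G_0$, we have $\xi_n/n\to G_0(B^c)\le\delta$. By (17), for each $\alpha$ and all large $n$, every accepted string has $\xi_n\le2\delta n$.

The source $G_1$ has finite order and positive transitions. So, for large $m$, its conditional probability of any word of length $m$, given any past, is at most $c_0$ times the unconditional probability. Here $c_0$ does not depend on $m$.

Take $m$ so large that $(c_0+1)e^{-m(\bar D-\delta)}<1$. Use (18) with $\lambda=\bar D$ and condition successively on the windows of each group. This yields
$$\beta_n(P,\alpha)\le e^{2\delta n\bar D}\,\mathbb E_{G_1}e^{-\bar D\xi_n}\le e^{2\delta n\bar D}\Big((c_0+1)e^{-m(\bar D-\delta)}\Big)^{n/m-2}.$$
The exponent is at least $\bar D-\delta(1+2\bar D)-\log(c_0+1)/m$. Choosing $\delta$ small and then $m$ large makes this at least $\bar D-\eta$, and makes (19) at most $\epsilon$. □
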